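\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pCov}{\widehat{C}}
\newcommand{\Se}{\Sigma_{\eta}}

\title{Linear Analysis of Unscented Kalman Inversion\\ Without Precision Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unscented Kalman inversion calibrates a model against noisy data by iterating a mean and a covariance. For a linear model of full column rank, Cao and Huang showed that the iterates converge exponentially to the posterior moments under a flat prior, and that the limit gives valid error bars. We give a shorter proof of the whole theorem. Each step multiplies the mean error and the covariance error by the same matrix, and multiplies the covariance by twice that matrix. One subtraction then determines the product of these matrices, and with it both errors. The argument uses no Woodbury identity, no recursion for the precision matrix, and no bound on the iterates.
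\end{abstract}

\noindent\textbf{Keywords:} Bayesian calibration; Unscented Kalman inversion; Exponential convergence; Riccati recursion; Uncertainty quantification

\section{Introduction}

Many simulation codes, such as embedded boundary solvers for fluid-structure interaction, must be fitted to measurements although they cannot be differentiated~\cite{CH}. The parameter $\theta\in\R^{N_\theta}$ and the data $y\in\R^{N_y}$ are related by
\begin{equation}
y=\G(\theta)+\eta,\qquad \eta\sim\N(0,\Se),\qquad \Se\succ0 .
\end{equation}
With the uninformative (improper uniform) prior, the posterior density is
\begin{equation}\label{eq:post}
p(\theta)\propto e^{-\Phi(\theta)},\qquad
\Phi(\theta)=\tfrac12\bigl\|\Se^{-1/2}\bigl(y-\G(\theta)\bigr)\bigr\|^2 .
\end{equation}
Unscented Kalman inversion (UKI)~\cite{HSS,HH} approximates $p$ by Gaussians $\N(m_n,C_n)$, using only evaluations of $\G$. Its basic guarantee is Theorem~1 of Cao and Huang~\cite{CH}: for linear $\G$ of full column rank, $m_n$ and $C_n$ converge exponentially to the posterior moments, and the limiting three-sigma intervals have the nominal coverage. Huang and Huang~\cite[Theorem~3.1]{HH} give a closely related convergence result.

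The proofs of this guarantee that we know pass through the precision matrix $C_n^{-1}$. Cao and Huang, and later Huang \textit{et al.}~\cite[Theorem~1]{HHRS}, solve a recursion for $C_n^{-1}$, bound the solution from both sides, and estimate a spectral radius to control the mean. Che \textit{et al.}~\cite[Theorem~1]{CHMW}, who also treat rank-deficient problems, obtain the precision recursion from the Woodbury identity and then telescope the mean error. This gives explicit iterates and the exact rate. The same telescoping is familiar from recursive least squares with forgetting; see Bruce \textit{et al.}~\cite[proof of Theorem~2]{BGB}. One can also view each step as taking the geometric mean of the current density and the posterior~\cite{HHRS,CHHRS}. That view rests on identifying the Kalman update with Bayes' rule, which is again the precision form of the update.

We work with the covariance itself, starting from two known facts. The first is the telescoping just mentioned. The second is the classical formula for the difference of two solutions of a Riccati recursion, recorded by Del Moral and Horton~\cite[Eq.~(7)]{DH}. It expresses the covariance error through a product of matrices that depend on the unknown covariances. Del Moral and Horton evaluate such products by a Floquet-type formula, under a controllability condition that fails for UKI. Our observation is that, for UKI, the two facts are two linear equations for the same product, so that $C_n$ can be eliminated between them. This has two consequences:
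\begin{itemize}
\item The theorem of Cao and Huang has a proof, including both facts, that starts from the definition of the Kalman gain and never inverts $C_n$.
\item The mean and the covariance need no separate estimates. One explicit matrix gives both errors.
\end{itemize}
We claim only the simplification. The theorem, the rate $2^{-n}$, and equivalent formulas for the iterates are known.

Section~\ref{sec:Bayesian} defines the algorithm, states the theorem, and compares the proofs. Section~\ref{sec:Conclusion} concludes, and Appendix~\ref{sec:proof} contains the complete proof.

\section{Bayesian Calibration}\label{sec:Bayesian}

Subsections~\ref{ssec:gau} and~\ref{ssec:uki} describe Algorithm~1 of~\cite{CH}, and Subsection~\ref{ssec:analysis} treats the linear case.

\subsection{Gaussian Approximation Algorithm}\label{ssec:gau}

The prediction step replaces $\N(m_n,C_n)$ by $\N(m_n,2C_n)$. The analysis step then assimilates $y$ with the doubled noise covariance $2\Se$:
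\begin{equation}\label{eq:update}
\begin{aligned}
K_n&=\pCov^{\theta p}_{n+1}\bigl(\pCov^{pp}_{n+1}\bigr)^{-1},\\
m_{n+1}&=m_n+K_n\bigl(y-\G(m_n)\bigr),\\
C_{n+1}&=2C_n-K_n\bigl(\pCov^{\theta p}_{n+1}\bigr)^T .
\end{aligned}
\end{equation}
Here $\pCov^{pp}_{n+1}$ approximates the covariance of the predicted observation, and $\pCov^{\theta p}_{n+1}$ the cross-covariance of the parameter with that observation.

\subsection{Unscented Kalman Inversion}\label{ssec:uki}

UKI computes these two matrices by the modified unscented transform of~\cite{HSS}.

\begin{definition}\label{def:uki}
Fix $c>0$ and put $W=1/(2c^2)$. Let $d_1,\dots,d_{2N_\theta}$ be the columns of $cL$ and $-cL$, where $LL^T=2C_n$ is the Cholesky factorization, and let $g_j=\G(m_n+d_j)-\G(m_n)$. UKI is the iteration~\eqref{eq:update} with
\[
\pCov^{\theta p}_{n+1}=W\sum_{j}d_jg_j^T,\qquad
\pCov^{pp}_{n+1}=W\sum_{j}g_jg_j^T+2\Se .
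\]
\end{definition}

A particular value of $c$ is chosen in~\cite{CH}. It has no effect when $\G$ is linear.

\subsection{Theoretical Analysis}\label{ssec:analysis}

The following is Theorem~1 of~\cite{CH}, with the errors made explicit. Matrix norms are spectral norms.

\begin{theorem}[Linear Analysis]\label{th:linear}
Let $\G(\theta)=G\theta$, where $G$ has full column rank, and start UKI from any $m_0$ and any $C_0\succ0$. Define
\begin{equation}\label{eq:limits}
C_\infty=\bigl(G^T\Se^{-1}G\bigr)^{-1},\qquad m_\infty=C_\infty G^T\Se^{-1}y .
\end{equation}
\begin{itemize}
\item For every $n\ge0$,
\begin{equation}\label{eq:errors}
m_n-m_\infty=P_n(m_0-m_\infty),\qquad C_n-C_\infty=P_n(C_0-C_\infty),
\end{equation}
where, with $\mu=\min\{\lambda_{\min}(C_0),\lambda_{\min}(C_\infty)\}>0$,
\begin{equation}\label{eq:P}
P_n=C_\infty\bigl[C_\infty+(2^n-1)C_0\bigr]^{-1},\qquad
\|P_n\|\le\frac{\|C_\infty\|}{\mu}\,2^{-n}.
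\end{equation}
In particular, $m_n\to m_\infty$ and $C_n\to C_\infty$ exponentially fast. The vector $m_\infty$ minimizes $\Phi$, and the posterior~\eqref{eq:post} is $\N(m_\infty,C_\infty)$.

\item If the reference parameter satisfies $y-G\theta_{ref}\sim\N(0,\Se)$, then for each component $i$,
\begin{equation}\label{eq:coverage}
\mathbb{P}\Bigl(\bigl|{\theta_{ref}}_{(i)}-{m_\infty}_{(i)}\bigr|\le3\sqrt{{C_\infty}_{(i,i)}}\Bigr)\ge99.7\%.
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
See Appendix~\ref{sec:proof}.
\end{proof}

\begin{remark}[Comparison of proofs]
The shortest earlier route we know is that of~\cite{CHMW,BGB}. Stripped of everything needed only for rank-deficient problems, it proves convergence in five steps:
\begin{enumerate}
\item derive $C_{n+1}^{-1}=\frac12(C_n^{-1}+C_\infty^{-1})$ from the Woodbury identity;
\item solve this recursion;
\item rewrite the gain to obtain a homogeneous recursion for $m_n-m_\infty$;
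\item use step~1 again to telescope it into $m_n-m_\infty=2^{-n}C_nC_0^{-1}(m_0-m_\infty)$;
\item bound $C_n$ uniformly in $n$, and use the bound both in step~4 and to pass from the error of $C_n^{-1}$ to the error of $C_n$.
\end{enumerate}
Our proof keeps step~3, which turns out to handle the covariance as well, and iterates it. Steps~1, 2 and~5 give way to one subtraction and the norm bound in~\eqref{eq:P}. Positivity of $C_n$, a by-product of step~1, takes one extra line. The identification of the posterior and the bound~\eqref{eq:coverage} are standard least-squares computations that do not involve the iteration, and the latter is argued as in~\cite{CH}.
\end{remark}

\section{Conclusion}\label{sec:Conclusion}

In the linear case a single matrix product carries the mean error, the covariance error, and the covariance of UKI. The last two determine the product. Three further properties, known in other forms from~\cite{CHMW}, can be read off from the argument:
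\begin{itemize}
\item The rate is exact. By~\eqref{eq:P}, $2^nP_n$ tends to the invertible matrix $C_\infty C_0^{-1}$. Each error in~\eqref{eq:errors} is therefore of exact order $2^{-n}$, unless it vanishes at $n=0$.
\item The initial covariance may be singular. If $C_0\succeq0$ and $L$ is any square matrix with $LL^T=2C_n$, the proof gives $C_n\succeq0$, the identities~\eqref{eq:errors}, and the formula for $P_n$. Only the norm bound needs $C_0\succ0$.
\item Other step sizes are covered. Replace $2C_n$ and $2\Se$ by $C_n/(1-\tau)$ and $\Se/\tau$ with $0<\tau<1$, as in~\cite{HHRS}. In the notation of the appendix, $A_nC_n=(1-\tau)C_{n+1}$ and $K_nGC_\infty=\tau C_{n+1}$. Hence~\eqref{eq:step} is unchanged, and the theorem holds with $(1-\tau)^{-n}$ in place of $2^n$.
\end{itemize}

\appendix

\section{Proof of Theorem~\ref{th:linear}}\label{sec:proof}

\paragraph{The linear iteration.}
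Suppose $C_n\succ0$. In Definition~\ref{def:uki} we have $g_j=Gd_j$ and $W\sum_jd_jd_j^T=2C_n$. With $A_n=I-K_nG$, the update~\eqref{eq:update} therefore reads
\begin{equation}\label{eq:linear}
K_n\bigl(GC_nG^T+\Se\bigr)=C_nG^T,\qquad
m_{n+1}=m_n+K_n(y-Gm_n),\qquad
C_{n+1}=2A_nC_n .
\end{equation}
Moving $K_nGC_nG^T$ to the right in the first equation gives the standard gain identity
\begin{equation}\label{eq:gain}
K_n=A_nC_nG^T\Se^{-1}.
\end{equation}
Thus $K_n\Se K_n^T=A_nC_n(I-A_n^T)$, which is the Joseph form $\frac12C_{n+1}=A_nC_nA_n^T+K_n\Se K_n^T$. This matrix is positive definite, because $K_n^Tv=0$ implies $A_n^Tv=v$. By induction, the iteration is well defined and \eqref{eq:linear}--\eqref{eq:gain} hold for all $n$.

\paragraph{Convergence.}
The definitions~\eqref{eq:limits} say that $G^T\Se^{-1}y=G^T\Se^{-1}Gm_\infty$ and $G^T\Se^{-1}GC_\infty=I$. Multiply both on the left by $A_nC_n$. By~\eqref{eq:gain}, this gives $K_ny=K_nGm_\infty$ and $K_nGC_\infty=A_nC_n$. Hence
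\begin{equation}\label{eq:step}
\begin{aligned}
m_{n+1}-m_\infty&=A_nm_n+K_nGm_\infty-m_\infty=A_n(m_n-m_\infty),\\
C_{n+1}-C_\infty&=A_nC_n+K_nGC_\infty-C_\infty=A_n(C_n-C_\infty).
\end{aligned}
\end{equation}
Put $P_n=A_{n-1}\cdots A_0$, with $P_0=I$. Iterating~\eqref{eq:step} and $C_{n+1}=2A_nC_n$ yields
\[
m_n-m_\infty=P_n(m_0-m_\infty),\qquad
C_n-C_\infty=P_n(C_0-C_\infty),\qquad
C_n=2^nP_nC_0 .
\]
Subtract the second equation from the third:
\[
C_\infty=P_n\bigl[C_\infty+(2^n-1)C_0\bigr].
\]
The matrix in brackets is symmetric and $\succeq2^n\mu I$. This proves~\eqref{eq:errors} and~\eqref{eq:P}.

\paragraph{The limit and its error bars.}
Since $G^T\Se^{-1}(y-Gm_\infty)=0$, expanding $\Phi$ about $m_\infty$ gives
\[
\Phi(\theta)=\Phi(m_\infty)+\tfrac12(\theta-m_\infty)^TC_\infty^{-1}(\theta-m_\infty).
\]
So $m_\infty$ minimizes $\Phi$, and the posterior is $\N(m_\infty,C_\infty)$. Finally,
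\[
m_\infty-\theta_{ref}=C_\infty G^T\Se^{-1}(y-G\theta_{ref})
\]
is a centered Gaussian vector with covariance $C_\infty G^T\Se^{-1}GC_\infty=C_\infty$. The probability in~\eqref{eq:coverage} is therefore $\mathbb{P}(|Z|\le3)=0.9973\ldots$, where $Z\sim\N(0,1)$. \qed

\end{document}
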